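\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathrm{P}}
\def\ep{\varepsilon}
\def\KK{\mathcal{K}}
\def\UU{\mathcal{U}}
\def\MM{\mathcal{M}}
\def\ii{\mathrm{i}}
\def\bv{\mathbf{v}}
\def\bu{\mathbf{u}}
\def\RU{\mathbf{U}}
\def\RY{\mathbf{Y}}

\begin{document}
\title{Exact deconvolution of quantized inputs under a known random clock: which linear systems allow it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system, initially at rest, is driven by i.i.d.\ symbols from a finite alphabet, and its output is sampled in white Gaussian noise. The common switching and sampling instants carry independent uniform jitter, known to the decoder. We determine all finite-dimensional single-input single-output systems whose input can be recovered with vanishing error rate at some fixed positive noise level. This is possible for every unbounded impulse response. For a bounded one, it is possible exactly when the response is not asymptotically periodic, in a quantitative sense that we identify. Thus the integrator and the harmonic oscillator always make errors, while the double integrator and a pair of oscillators with frequency ratio $\sqrt2$ have a positive, finite critical noise level. For fractional integration of order $\alpha$, exact recovery is possible if and only if $\alpha>3/2$. For the binary double integrator with small jitter $\ep$, the critical noise variance has order $1/\log(1/\ep)$.
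\end{abstract}

\section{Introduction}
Deconvolution asks for the input $u$ of the system
\begin{equation}\label{sys}
x(t)=\int_0^t\KK(t-s)u(s)\,ds,
\end{equation}
given noisy samples of $x$. Fagnani and Fosson \cite{FF} observed that, for a piecewise constant input with finitely many values, (\ref{sys}) is an encoder and deconvolution is decoding. For the integrator $\KK=1$ with binary input, they computed the limiting error rates of two low complexity versions of the BCJR algorithm \cite{BCJR}; see also \cite{Fo}. These rates are positive at every noise level.

A good code has a threshold below which its error rate tends to zero. It is therefore natural to ask which systems are good codes. With a periodic clock, no chain of integrators is one: a suitable finite change of the input alters only finitely many output samples.

In this paper we show that any amount of known random jitter in the clock changes the answer, and we find the new answer for all finite-dimensional systems and all fractional integrators. The threshold appears without any redundancy in the input, and even for some bounded kernels. At small noise, an on-line list decoder achieves exact recovery with a slowly growing list.

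The mechanism is as follows. Under a random clock, a burst of wrong symbols leaves a random residual in the state. What matters is the probability that this residual stays below the noise for a time $T$. It has order $T^{-1/2}$ for the integrator and is $O(T^{-3/2})$ for the double integrator. If these probabilities are summable, wrong paths die out at small noise. If not, hidden bursts are so frequent that the output cannot identify them all.

Exponential instability is a known source of error protection. Sahai and Mitter \cite{SM} embed bits in a Cantor set carried by an unstable plant, and Chen and Wornell \cite{CW} build codes from chaotic maps. Invertibility with finite inputs and noiseless quantized outputs is studied in \cite{DPB}. Lev, Peled and Peres \cite{LPP} give conditions for perfect recovery in Gaussian noise and examples with a critical noise level, in the spirit of Furstenberg's filtering of zero entropy signals \cite{Fu}. Random sampling has long been used against aliasing \cite{SS}. We know of no earlier classification of the kind proved here. We borrow the union bound over error sequences and the genie-aided lower bound from Forney \cite{F1,F2}, and the pruning rule from Simmons \cite{Si}.

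Section 2 states the problem and the results. Section 3 describes the decoders. Sections 4 and 5 prove the positive and the negative results, with the more technical arguments in the Appendix.

\subsection{Notation}
Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the kernel, the source and the jitter size; $C_\sigma$ may also depend on the noise. We use the maximum norm on $\mathbb C^d$. The singular values of a matrix $W$ are $\varsigma_1\ge\varsigma_2\ge\dots$, and $\|W\|_F$ is its Frobenius norm.

\section{Statement of the problem}
\subsection{The deconvolution problem}
\begin{assumption}
The clock instants are $t_k=k+\eta_k$, $k\ge0$. The $\eta_k$ are independent and uniform on $[0,\ep]$, where $0<\ep\le1/2$. They are known to the decoder.
\end{assumption}
\begin{assumption}
The input is $0$ before $t_0$ and equals $U_k$ on $[t_k,t_{k+1})$. The $U_k$ are i.i.d.\ in a finite set $\UU\subset\R$ with at least two elements, each of probability at least $p_*>0$.
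\end{assumption}
\begin{assumption}
The observations are $Y_k=x(t_k)+N_k$, $k=1,\dots,K$, where the $N_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. Clock, symbols and noise are independent.
\end{assumption}

\subsection{Error evaluation}
Let $P_b(K,\sigma)$ be the minimum of $K^{-1}\sum_{k<K}\Prob(\widehat U_k\ne U_k)$ over all decoders. For binary inputs this is the Bit Error Rate of the Bit-MAP decoder. It is nondecreasing in $\sigma$. The \emph{critical noise level} is
\[
\sigma_c=\sup\{\sigma>0:\ \liminf_{K\to\infty}P_b(K,\sigma)=0\},\qquad \sup\emptyset=0 .
\]
Whenever we prove $\sigma_c>0$, we show that $P_b(K,\sigma)$ actually tends to $0$ for small $\sigma$.

\subsection{Main results}
The kernel of a finite-dimensional system is a real exponential polynomial, and its \emph{poles} are those of its Laplace transform. If it is bounded on $[0,\infty)$, then
\begin{equation}\label{bdd}
\KK(t)=a_0+\sum_{j=1}^d\mathrm{Re}\,(a_je^{\ii\omega_jt})+\text{(exponentially decaying terms)},
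\end{equation}
with distinct $\omega_j>0$ and $a_1,\dots,a_d\ne0$. In that case put
\[
\delta(p)=\max_{1\le j\le d}|e^{\ii\omega_jp}-1|,\qquad
\kappa=\begin{cases}1&\text{if }a_0=0,\\3&\text{if }a_0\ne0,\end{cases}
\]
with $\delta=0$ if $d=0$. Note that $\delta(p)$ is comparable to $\limsup_{t\to\infty}|\KK(t+p)-\KK(t)|$.

Assumptions 1--3 are in force in all the theorems.
\begin{theorem}\label{T1}
Let $\KK$ be the kernel of a finite-dimensional system.
\begin{enumerate}
\item If $\KK$ is unbounded, then $\sigma_c>0$.
\item If $\KK$ is bounded, then $\sigma_c>0$ if and only if there is a constant $C$ such that
\begin{equation}\label{dio}
\delta(p)\ge\exp(-Cp^\kappa)\qquad\text{for all real }p\ge1 .
\end{equation}
\item If no pole has positive real part, then $\sigma_c<\infty$.
\end{enumerate}
\end{theorem}
Condition (\ref{dio}) fails for every asymptotically periodic kernel, such as $1$, $\sin t$, $1+\sin t$ or any stable kernel. It holds as soon as one ratio $\omega_j/\omega_l$ is irrational and not a Liouville number, since $\delta(p)$ then has a polynomial lower bound. So $0<\sigma_c<\infty$ both for $\KK(t)=t$ and for $\KK(t)=\sin t+\sin\sqrt2t$.

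The next result locates the transition between the simple and the double integrator.
\begin{theorem}\label{T2}
Let $\KK(t)=t^{\alpha-1}$ with $\alpha>0$. Then $\sigma_c=0$ if $\alpha\le3/2$, and $0<\sigma_c<\infty$ if $\alpha>3/2$.
\end{theorem}
Very little jitter is needed.
\begin{theorem}\label{T3}
Let $\KK(t)=t$ and let the symbols be uniform on $\{0,1\}$. There are absolute constants $c,C>0$ such that, for all sufficiently small $\ep$,
\[
\frac{c}{\log(1/\ep)}\le\sigma_c^2\le\frac{C}{\log(1/\ep)} .
\]
\end{theorem}
We do not compute $\sigma_c$ exactly. For the periodic clock $\ep=0$ we treat only polynomial kernels (Remark \ref{per}).

\section{Decoding algorithms}
\subsection{Error sequences}
An \emph{error sequence} is a finite sequence $\bv=(v_0,\dots,v_{n-1})$ with entries in $\UU-\UU$. Let $|\bv|$ be the number of its nonzero entries, $v(t)$ the corresponding piecewise constant signal, and $x_\bv$ the response to it. Put $q=1-p_*$ and
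\begin{gather*}
\|x_\bv\|^2=\sum_{k=1}^nx_\bv(t_k)^2,\\
z_n(\beta)=\sum_{\bv\text{ of length }n,\ v_0\ne0}q^{|\bv|}\,\E\, e^{-\beta\|x_\bv\|^2},\qquad Z(\beta)=\sum_{n\ge1}z_n(\beta).
\end{gather*}
The following is proved in Section 4.
\begin{proposition}\label{PZ}
We have $Z(\beta)\to0$ as $\beta\to\infty$ for unbounded finite-dimensional kernels, for bounded ones satisfying (\ref{dio}), and for $t^{\alpha-1}$ with $\alpha>3/2$.
\end{proposition}

\subsection{Minimum distance and threshold decoding}
For $\bu\in\UU^k$ let $\MM_k(\bu)=\sum_{j\le k}(Y_j-x_\bu(t_j))^2$. The \emph{minimum distance decoder} outputs a minimizer of $\MM_K$. Given $\zeta\in(0,1)$, the \emph{threshold decoder} works on-line as follows.
\begin{enumerate}
\item Start with the list $\mathcal L_0$ containing the empty word.
\item At step $k$, extend every word of $\mathcal L_{k-1}$ by every symbol. Keep in $\mathcal L_k$ the extensions whose metric exceeds the smallest one by at most $\Theta_k=4\sigma^2\log(2k^2/\zeta)$. The current estimate is a word of smallest metric.
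\end{enumerate}
For a finite-dimensional system, each word carries its state and costs $O(1)$ arithmetic operations per step.

\begin{theorem}\label{T4}
Suppose $Z(\beta_0)\le1$. Put $\sigma_0^2=1/(8\beta_0)$ and $b_L=\sum_{n>L}z_n(\beta_0)$, and let $\sigma\le\sigma_0$.
\begin{enumerate}
\item For all $K$ and $L$, the minimum distance decoder satisfies
\[
\Prob(\widehat U_k\ne U_k\text{ for some }k<K-L)\le b_L .
\]
Hence $P_b(K,\sigma)\to0$. Almost surely, each symbol is estimated correctly for all large $K$.
\item The event $\mathcal G$ that the threshold decoder never discards the true word has probability at least $1-\zeta$. The bound in (1) holds for its errors intersected with $\mathcal G$, and
\[
\E\big[\,|\mathcal L_k|\,;\mathcal G\big]\le1+(2k^2/\zeta)^{\sigma^2/\sigma_0^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\RU$ for the true word of length $k$. If $\bu=\RU+\bv$, then $\MM_k(\bu)-\MM_k(\RU)=\|x_\bv\|^2-2\langle\mathbf N,x_\bv\rangle$. The word $\RU+\bv$ lies in $\UU^k$ with probability at most $q^{|\bv|}$. Sum over the words whose first wrong symbol has index $k-n$. Since the jitter is stationary, for $\lambda>0$,
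\begin{equation}\label{chern}
\E\sum_\bu e^{-\lambda(\MM_k(\bu)-\MM_k(\RU))}\le z_n(\lambda-2\lambda^2\sigma^2).
\end{equation}
For both $\lambda=1/(4\sigma^2)$ and $\lambda=2\beta_0$, the right side is at most $z_n(\beta_0)$.

So, with probability at least $1-z_n(\beta_0)$, no such word has metric at most $\MM_k(\RU)$. This gives the bound in (1), and $P_b\le b_L+L/K$. The $k$-th symbol is wrong at horizon $K$ with probability at most $\sum_{j\le k}z_{K-j}(\beta_0)$. This is summable in $K$, so the Borel--Cantelli lemma applies.

By (\ref{chern}) with $\lambda=1/(4\sigma^2)$, the true word is first discarded at step $k$ with probability at most $e^{-\Theta_k/(4\sigma^2)}=\zeta/(2k^2)$. On $\mathcal G$, the current estimate has metric at most $\MM_k(\RU)$, and every word of $\mathcal L_k$ has metric at most $\MM_k(\RU)+\Theta_k$. Now (\ref{chern}) with $\lambda=2\beta_0$ bounds the mean number of wrong words by $e^{2\beta_0\Theta_k}$.
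\end{proof}
Proposition \ref{PZ} and Theorem \ref{T4} give all the assertions $\sigma_c>0$ in Theorems \ref{T1} and \ref{T2}.

\section{Theoretic analysis: exact recovery}
\subsection{Runs of an error sequence}
Fix $\bv$ of length $n$ with $v_0\neq0$, and put $v_{-1}=0$. Let $0=k_1<\dots<k_m$ be the indices at which the \emph{jump} $J_i=v_{k_i}-v_{k_i-1}$ is nonzero, and put $k_{m+1}=n$. The $i$-th \emph{run} starts at the \emph{switching instant} $s_i=t_{k_i}$ and has length $T_i=k_{i+1}-k_i$. The pairs $(J_i,T_i)$ determine $\bv$, and the jumps take finitely many values.

Let $S(t)=\int_0^t\KK$ and $h_i(t)=\sum_{l\le i}J_lS(t-s_l)$. Then $x_\bv(t_k)=h_i(t_k)$ for $k_i<k\le k_{i+1}$. Define
\[
\psi_i=\E\Big[\exp\Big(-\beta\sum_{k_i<k<k_{i+1}}h_i(t_k)^2\Big)\Bigm| s_1,\dots,s_i\Big],\qquad \chi_i=e^{-\beta h_i(s_{i+1})^2}.
\]
The instants inside the runs are independent of each other and of the $s_i$, so
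\[
\E\, e^{-\beta\|x_\bv\|^2}=\E\prod_{i=1}^m\psi_i\chi_i .
\]
Throughout this section, $\theta$ denotes a function of $\beta$ alone that tends to $0$ as $\beta\to\infty$; we enlarge it finitely many times. We use the following supermartingale bound.
\begin{itemize}
\item[(S)] Let $X_1,X_2,\dots\in[0,1]$ be a finite adapted sequence. If, always, at least $N$ of the conditional means $\E[X_k\mid\text{past}]$ are at most $\theta\le1$, then $\E\prod X_k\le\theta^N$.
\end{itemize}

The next lemma is proved in the Appendix.
\begin{lemma}\label{one}
Let $V$ be a finite-dimensional translation invariant space of real exponential polynomials. Fix a norm on $V$ and put $\|g\|_k=\|g(k+\cdot)\|$. There are $a,C>0$ such that, for $0\ne g\in V$, $k\ge0$ and $\lambda,\beta>0$,
\[
\Prob\big(|g(t_k)|\le\lambda\|g\|_k\big)\le C\lambda^{1/\dim V},\qquad
\E\, e^{-\beta g(t_k)^2}\le(1+\beta\|g\|_k^2)^{-a}.
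\]
\end{lemma}
For a finite-dimensional system, we extend $S$ analytically to $\R$ and let $V$ be the span of its translates. Then $h_i\in V$.

\subsection{Unbounded kernels}
It is enough to prove, for some $\nu>1$ and all $\beta\ge1$, that
\begin{equation}\label{AB}
\text{(A)}\quad \E[\psi_i\mid s_1,\dots,s_{i-1}]\le CT_i^{-\nu},\qquad\quad
\text{(B)}\quad \E\, e^{-\beta\|x_\bv\|^2}\le\theta^{m}.
\end{equation}
Indeed, choose $\vartheta\in(0,1)$ with $(1-\vartheta)\nu>1$. A weighted geometric mean of the two resulting bounds gives
\[
\E\, e^{-\beta\|x_\bv\|^2}\le\theta^{\vartheta m}\prod_i(CT_i^{-\nu})^{1-\vartheta},
\]
and hence $Z(\beta)\le\sum_{m\ge1}(C\theta^\vartheta)^m\to0$.

\paragraph{Fractional integrators.} Let $\KK(t)=t^{\alpha-1}$ with $\alpha>3/2$. For $k>k_i$, the derivative of $h_i(t_k)$ with respect to $s_i$ has constant sign and modulus at least $c(k-k_i)^{\alpha-1}$. Suppose $T_i\ge2$ and fix all other instants. Changing $s_i$ by $y$ moves the vector of samples inside the run by at least $c|y|T_i^{\alpha-1/2}$ in Euclidean norm. This vector thus has norm at most $r$ with probability at most $C\ep^{-1}rT_i^{1/2-\alpha}$, and
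\begin{equation}\label{abelA}
\E[\psi_i\mid s_1,\dots,s_{i-1}]\le C\ep^{-1}T_i^{1/2-\alpha}\qquad(\beta\ge1),
\end{equation}
with $C$ independent of $\ep$. The bound is trivial for $T_i=1$, so (A) holds.

In the same way, given the instants before $s_i$, the mean of $e^{-\beta h_i(t_{k_i+1})^2}$ is at most $C\beta^{-1/2}$. For odd $i$, the pairs of indices $(k_i,k_i+1)$ are disjoint. Successive conditioning gives (B).

\paragraph{Finite-dimensional systems.} An unbounded kernel has a pole $\lambda$ that either has positive real part, or has zero real part and is multiple. Let $g^\lambda$ be the component of $g\in V$ of the form (polynomial)$\times e^{\lambda t}$. Then $\|g\|_k\ge c|g^\lambda(k)|$.

Let $a_*t^\mu e^{\lambda t}$ be the leading term of $S^\lambda$, and write $h_i^\lambda(k_i+y)=R(y)e^{\lambda y}$. The polynomial $R$ has the following leading coefficient $L$, where $L'$ depends only on $s_1,\dots,s_{i-1}$.
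\begin{itemize}
\item If $\lambda\ne0$, then $L=L'+J_ia_*e^{-\lambda\eta_{k_i}}$, in degree $\mu$. Here $\mu\ge1$ if $\mathrm{Re}\,\lambda=0$.
\item If $\lambda=0$ and $v_{k_i}\ne0$, then $L=a_*v_{k_i}$, in degree $\mu\ge2$.
\item If $\lambda=0$ and $v_{k_i}=0$, then $L=L'-\mu J_ia_*\eta_{k_i}$, in degree $\mu-1\ge1$.
\end{itemize}
In each case $\Prob(|L|\le r\mid s_1,\dots,s_{i-1})\le Cr$.

If $T=T_i$ is large, at least $T/4$ integers $y\in[T/2,T)$ are at distance at least $cT$ from all roots of $R$. At these points $\|h_i\|_{k_i+y}\ge c|L|T$. Lemma \ref{one} gives
\[
\psi_i\le\exp\big(-cT\min(|L|^2T^2,1)\big).
\]
Averaging over $L$ proves (A) with $\nu=3/2$.

For (B), note that $\|h_i-h_{i-1}\|_{k_i}\ge c$, with $h_0=0$. So either $\|h_{i-1}\|_{k_i}\ge c$ or $\|h_i\|_{k_i+1}\ge c$. Consequently, for at least $m/2$ indices $k\in[1,n]$, the sample $x_\bv(t_k)$ is the value of a function $g\in V$ that is determined by earlier instants and has $\|g\|_k\ge c$. Lemma \ref{one} and (S) give (B).

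\subsection{Bounded aperiodic kernels}
Assume (\ref{bdd}) and (\ref{dio}); this forces $d\ge2$. Put
\[
\gamma(s)=(e^{\ii\omega_js})_{j\le d},\qquad \xi_i=\sum_{l\le i}J_l\gamma(s_l),\qquad\xi_0=0 .
\]
The coordinates of $\xi_i$ give the amplitudes of the oscillations of $h_i$. Hence $\|h_i\|_k\ge c|\xi_i|$ for every $k$.

Two switchings make $|\xi_i|\le r$ with probability $O(r^2)$. This gives a factor $1/T_i$, which just fails to be summable. The key fact, proved in the Appendix, is that four switchings do better.
\begin{lemma}\label{four}
Let $s_1<s_2<s_3<s_4$ be clock instants with fixed indices. Suppose that the first and last indices differ by at most $R$, and that the last two differ by $p$. For any nonzero jumps $J_l$, any $\xi\in\mathbb C^d$ and any $r>0$,
\[
\Prob\Big(\Big|\xi+\sum_{l=1}^4J_l\gamma(s_l)\Big|\le r\Big)\le\min\big(e^{Cp^\kappa}r^2,\ e^{CR^\kappa}r^{2+1/28}\big).
\]
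\end{lemma}

\paragraph{Three kinds of runs.} Fix $c_*\in(0,1]$ such that all jumps have modulus at least $2c_*$. Run $i$ is \emph{large} if $|\xi_i|\ge c_*$. It is \emph{quiet} if it is not large and $\bv$ vanishes on it, and \emph{loud} if it is not quiet. Since $|\xi_i-\xi_{i-1}|\ge2c_*$, the first run is large, and so is at least one of any two consecutive runs.

Put $\tilde\psi_i=q^{T_i}\psi_i$ if $\bv\ne0$ on run $i$, and $\tilde\psi_i=\psi_i$ otherwise. For large $\beta$ we have:
\begin{enumerate}
\item[(a)] $\tilde\psi_i\le q^{T_i-1}$ for a loud run;
\item[(b)] $\tilde\psi_i\le e^{-|\xi_i|^2(T_i-1)}$ for a quiet run;
\item[(c)] $\E[\chi_i\mid s_1,\dots,s_i]\le\theta$ for a large run;
\item[(d)] $\tilde\psi_i\le\theta^{T_i^\kappa-1}$ for a run that is followed by a quiet run.
\end{enumerate}
Lemma \ref{one} gives (a)--(c), as well as $\psi_i\le\theta^{T_i-1}$ for a large run. The run in (d) is large, which settles (d) when $\kappa=1$ or $T_i$ is bounded. Now let $\kappa=3$. On that run $v_{k_i}\ne0$ and $|\xi_i|\le C$, and the decaying terms of $h_i$ have a uniformly bounded sum. So $h_i(t)=a_0v_{k_i}t+\text{const}+O(1)$ there. For large $T_i$, the squares of the samples inside the run sum to at least $cT_i^3$, and (d) follows.

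\paragraph{Bursts.} A \emph{burst} is a maximal string of loud runs. It is \emph{complete} if a quiet run follows it. We then count the start of that quiet run among its switchings, so that its jumps sum to zero. Let $p$ be the length of the last loud run. A complete burst is \emph{short} if it has two or three switchings. For a short burst,
\begin{equation}\label{short}
\Big|\sum J_l\gamma(s_l)\Big|\ge2\rho(p),\qquad\text{where }\rho(p)=e^{-Cp^\kappa}.
\end{equation}
To see this, let $y\in[p-\frac12,p+\frac12]$ be the distance between its last two switching instants. Then $\delta(y)\ge\delta(2y)/2\ge e^{-Cp^\kappa}$. With two switchings, the left side of (\ref{short}) is at least $c\delta(y)$. With three, it is at least $c\delta(y)^2$, because for $a,b>0$ and complex numbers $w,w',w''$ of modulus one,
\[
|aw+bw'-(a+b)w''|\ge\tfrac a2|w-w''|^2+\tfrac b2|w'-w''|^2 .
\]
By (\ref{short}), $|\xi|\ge\rho(p)$ on the quiet run just after a short burst, or else there is a quiet run just before it on which $|\xi|\ge\rho(p)$.

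\paragraph{Blocks.} Reading from right to left, we can therefore always cut the runs of $\bv$ into \emph{blocks} of the following types. In types I--III, $p$ is the length of the last loud run of the block.
\begin{enumerate}
\item[I.] A complete burst with at least four switchings, and the quiet run after it.
\item[II.] A short burst, and the quiet run after it, on which $|\xi|\ge\rho(p)$.
\item[III.] Two consecutive complete bursts, each with the quiet run after it, where $|\xi|\ge\rho(p)$ on the first of these quiet runs.
\item[IV.] A final burst that is not complete.
\end{enumerate}
The \emph{shape} $\mathfrak s$ of a block records its type, jumps, run lengths, and which runs are quiet. Renumber its runs $1,\dots,m$. Let $X_{\mathfrak s}$ be the product of all their factors $\tilde\psi_i$ and $\chi_i$, omitting $\chi_m$ in types I--III, multiplied by the indicator that the runs satisfy the conditions of the shape. This variable does not depend on the switching instants of later blocks.

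Let $F(\mathfrak s)$ be the supremum of $\E[X_{\mathfrak s}\mid\text{earlier switching instants}]$ over all pasts that are empty or end with a quiet run. A sequence of shapes determines $\bv$. Summing over all such sequences and conditioning successively, we obtain
\begin{equation}\label{geom}
Z(\beta)\le\sum_{j\ge1}\Big(\sum_{\mathfrak s}F(\mathfrak s)\Big)^j .
\end{equation}
Each $F(\mathfrak s)$ is nonincreasing in $\beta$. It is at most $\theta$ by (c), since the first run of a block is large. By dominated convergence, it remains to show that $\sum_{\mathfrak s}F(\mathfrak s)<\infty$ for one value of $\beta$.

\paragraph{Summation over shapes.} Consider types I and III, so that $m\ge4$ and $p=T_{m-1}$. Put $R=T_1+\dots+T_{m-1}$. Bound $\tilde\psi_{m-1}$ by (d), the other loud runs by (a), and the quiet runs by (b). In type III, the inner quiet run, of length $T'$, contributes at most $e^{-\rho(p)^2(T'-1)}$.

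Of the factors $\chi_i$, keep only those with $i\le m-5$; they do not involve the last four switching instants. Integrating $e^{-|\xi_m|^2(T_m-1)}$ over these four instants, Lemma \ref{four} gives at most
\[
\min\big(e^{Cp^\kappa}T_m^{-1},\ e^{CR^\kappa}T_m^{-1-1/56}\big).
\]
Splitting at $T_m=e^{56CR^\kappa}$ shows that the sum of this over $T_m$ is at most $e^{Cp^\kappa}R^\kappa$, with a new constant. The factors $\chi_i$ that we kept contribute at most $\theta^{(m-6)^+/2}$, by (c) and (S).

Finally, use $R^\kappa\le\prod_{i<m}(2T_i)^\kappa$ and
\[
\sum_TT^\kappa q^{T-1}\le C,\qquad \sum_{T'}(T')^\kappa e^{-\rho(p)^2(T'-1)}\le C\rho(p)^{-8}.
\]
The shapes of types I and III thus contribute at most
\[
\sum_{m\ge4}C^m\theta^{(m-6)^+/2}\sum_{p\ge1}e^{Cp^\kappa}\theta^{p^\kappa-1},
\]
which is finite for small $\theta$.

In type II we have $m\le3$, and (b) sums over $T_m$ to at most $C\rho(p)^{-2}$. The total is at most $C\sum_pe^{Cp^\kappa}\theta^{p^\kappa-1}$. In type IV, (a), (c) and (S) give $F(\mathfrak s)\le\theta^{m/2}\prod_iq^{T_i-1}$, and the total is at most $\sum_mC^m\theta^{m/2}$. Both are finite for small $\theta$. This completes the proof of Proposition \ref{PZ}. \qed

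\subsection{The lower bound in Theorem \ref{T3}}
Here all constants are absolute, $q=1/2$ and $v_k\in\{0,\pm1\}$. A \emph{segment} of $\bv$ is a maximal string of nonzero entries with alternating signs. Let $m'$ be the number of segments. The sequence $\bv$ is determined by the first sign and the length of each segment, together with the number of zeros after it.

Put $\tau_k=t_{k+1}-t_k\in[\frac12,\frac32]$, with $t_{-1}=-1$. The second divided difference of $x_\bv$ at $t_{k-1},t_k,t_{k+1}$ is
\[
\frac{\tau_{k-1}v_{k-1}+\tau_kv_k}{2(\tau_{k-1}+\tau_k)} .
\]
At the first index $k$ of a segment, $v_{k-1}\in\{0,v_k\}$, so this has modulus at least $1/8$. Hence $\|x_\bv\|^2\ge cm'$, and $e^{-\beta\|x_\bv\|^2}\le e^{-c(\beta-1)m'}e^{-\|x_\bv\|^2}$.

Apply (\ref{abelA}), with $\alpha=2$ and $\beta=1$, to each run of zeros. The weight $2^{-|\bv|}$ makes the lengths of the segments summable. We get
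\[
Z(\beta)\le\sum_{m'\ge1}(C\ep^{-1}e^{-c\beta})^{m'} .
\]
This is at most $1$ for $\beta=C\log(1/\ep)$, and Theorem \ref{T4} applies. \qed

\section{Theoretic analysis: unavoidable errors}
In this section all entropies are conditioned on the clock. By Fano's inequality \cite{CT}, $\liminf P_b>0$ whenever $\liminf K^{-1}H(\RU\mid\RY)>0$. We also use the Gaussian bound \cite{CT}: if $\mathbf B$ has independent coordinates with variances at most $w$, and $\mathbf N$ is independent white Gaussian noise of variance $\sigma^2$, then
\begin{equation}\label{gauss}
I(\mathbf B;W\mathbf B+\mathbf N)\le\tfrac12\sum_i\log(1+w\varsigma_i^2/\sigma^2).
\end{equation}

\subsection{Matrices that carry little information}
Let $b,M\ge1$ be constants, which in our applications depend only on the kernel. Given $\Gamma\ge0$ and $L_0\ge1$, a random matrix $W$ with $K$ rows is \emph{$(\Gamma,L_0)$-compressible} if, for every integer $L\ge L_0$, we can write $W=W_1+W_2$ with
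\[
\mathrm{rank}\,W_1\le bK/L,\qquad \E\|W_2\|_F^2\le\Gamma K(L/L_0)^M .
\]
To check this, we always cut the rows into consecutive \emph{groups} of $L$. We make $W_1$ vanish on the first group and have rank at most $b$ on each of the others.
\begin{lemma}\label{rank}
For such a matrix, $\E\sum_i\log(1+\varsigma_i^2/\sigma^2)\le CK(\Gamma\sigma^{-2}+L_0^{-1})$, where $C$ depends only on $b$ and $M$.
\end{lemma}
\begin{proof}
We may assume that $\sigma=1$ and that $L_0$ is an integer. Put $n=bK/L_0$. Recall that $\sum_{i>\mathrm{rank}\,W_1}\varsigma_i^2\le\|W_2\|_F^2$. Taking $L=L_0$, the terms with $i>n$ contribute at most $\Gamma K$.

For $i\le n$, take $L=\lceil2bK/i\rceil\le3nL_0/i$. Then $\mathrm{rank}\,W_1\le i/2$, so $i\varsigma_i^2/2\le\|W_2\|_F^2$. Hence $\E\varsigma_i^2\le C\Gamma L_0(n/i)^{M+1}$. By Jensen's inequality, the $i$-th term is at most $C\Gamma L_0+(M+1)\log(n/i)$. To conclude, use $\sum_{i\le n}\log(n/i)\le n$.
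\end{proof}

\paragraph{The critical level is finite.} Let $W$ be the matrix that maps $\RU$ to the noiseless samples. Suppose first that the system is finite-dimensional with no pole of positive real part. In each group of rows, put in $W_1$ the columns of the symbols that end before the group begins. These columns are samples of functions in $V$, so their rank is at most $\dim V$. Each row of $W_2$ has at most $L$ nonzero entries, and they are polynomially bounded in $L$.

For $\KK(t)=t^{\alpha-1}$, fix an integer $b>\alpha$. In each group, take the columns of the symbols that end at least $L$ steps before it, and put in $W_1$ their Taylor polynomials of degree less than $b$. The error in entry $(k,j)$ is $O(L^b(k-j)^{\alpha-1-b})$, which is square summable in $j$. The other entries are again polynomially bounded in $L$, and there are at most $2L$ of them in each row.

In both cases $W$ is $(CL_0^M,L_0)$-compressible for every $L_0$. By (\ref{gauss}) and Lemma \ref{rank},
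\[
I(\RU;\RY)\le CK(L_0^M\sigma^{-2}+L_0^{-1}).
\]
Taking first $L_0$ and then $\sigma$ large makes this less than $KH(U_0)/2$. This proves the assertions $\sigma_c<\infty$ in Theorems \ref{T1} and \ref{T2}. \qed

\subsection{A criterion for a positive error rate}
Fix two symbols $u^-<u^+$, and put $\Delta=u^+-u^-$. Cut the indices $0,\dots,K-1$ into $\lfloor K/\ell\rfloor$ \emph{slots} of length $\ell$, ignoring the remainder. Suppose that a rule, applied to the jitter in each slot, selects with probability $\varpi\ell$ an error sequence $\bv$ supported in that slot, with entries in $\{0,\pm\Delta\}$. Suppose also that, for some $Q\ge1$, a selected sequence always satisfies
\[
1\le|\bv|\le Q,\qquad \sum_{k\text{ in the slot}}x_\bv(t_k)^2\le Q .
\]
The \emph{tail matrix} $W$ has one column for each slot. Its entries are $x_\bv(t_k)$ for $k$ after the slot, and $0$ for the other $k$. The column is zero if nothing is selected.
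\begin{proposition}\label{conv}
Suppose that, for every $K$, the tail matrix is $(\Gamma,L_0)$-compressible, and that
\begin{equation}\label{crit}
\varpi\,e^{-C_1(1+\sigma^{-2})Q}>C_2(\Gamma\sigma^{-2}+L_0^{-1}).
\end{equation}
Then $\liminf_KP_b(K,\sigma)>0$. Here $C_1$ depends only on $p_*$, and $C_2$ only on $b$ and $M$.
\end{proposition}
\begin{proof}
Fix the clock. On the support of each selected $\bv$ there are two words in the symbols $u^\pm$ whose difference is $\bv$. Call the slot \emph{active} if the input equals one of them. Let $G$ reveal the active slots and all symbols outside the supports of their sequences. Given $G$, the unknowns are independent bits $B_a$, one for each active slot.

After subtracting known terms, the observation has the law of $\RY'+\RY''$, where
\[
\RY'=\sum_aB_ax'_a+\mathbf N',\qquad \RY''=\sum_aB_ax''_a+\mathbf N''.
\]
Here $x'_a$ is the part of the response inside slot $a$, $x''_a$ is the corresponding column of $W$, and the two noises are independent with variance $\sigma^2/2$. Since $\RY'$ and $\RY''$ are independent given $(\mathbf B,G)$,
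\[
H(\RU\mid\RY)\ge H(\mathbf B\mid\RY',G)-I(\mathbf B;\RY''\mid G).
\]

The $x'_a$ have disjoint supports, so the first term is a sum over slots. Each summand is at least the probability that the slot is active and the MAP estimate of its bit is wrong. If $\varphi_0,\varphi_1$ are the two Gaussian densities involved, this probability is at least
\[
p_*^Q\int\min(\varphi_0,\varphi_1)\ge\tfrac12p_*^Q\Big(\int\sqrt{\varphi_0\varphi_1}\Big)^2\ge\tfrac12p_*^Qe^{-Q/(2\sigma^2)}.
\]
The mean number of selected sequences is $\varpi K+O(1)$. Average over the clock, and bound the second term by (\ref{gauss}) and Lemma \ref{rank}. Then (\ref{crit}) gives $\liminf K^{-1}H(\RU\mid\RY)>0$.
\end{proof}
\begin{remark}\label{per}
The proof also applies to the periodic clock $\ep=0$. If $\KK$ is a polynomial of degree less than $m$, select in every slot the Thue--Morse word given by the coefficients of $\Delta\prod_{j=0}^{m-1}(1-z^{2^j})$. Its response vanishes after its end, so $W=0$ and $\sigma_c=0$.
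\end{remark}

\subsection{Bounded kernels that violate (\ref{dio})}
Fix $\sigma$. For arbitrarily large $\Lambda$ there is $p\ge1$ such that
\[
\delta(p)\le r:=\exp(-\Lambda p^\kappa).
\]
We may also assume that $|p-P|\le\ep/12$ for an integer $P\ge1$. Indeed, by Dirichlet's theorem this is achieved by replacing $p$ with $jp$ for some $j\le12/\ep+1$, and $\delta(jp)\le j\delta(p)$. Below, the constants do not depend on $p$ or $\Lambda$.

We describe the rule in the first slot. The sequence $\bv$ consists of $P$ entries $\Delta$ followed by $P$ entries $-\Delta$. Put
\[
y_1=t_P-t_0-p,\qquad y_2=t_{2P}-t_0-2p ,
\]
and select $\bv$ if $y_1^2\le r$ and $|2y_1-y_2|\le r$. Restricting to $\eta_0\in[\ep/3,2\ep/3]$ shows that this has probability at least $cr^{3/2}$ when $r$ is small. For a selected sequence, $\int v=\Delta(2y_1-y_2)=O(r)$, and for $\omega=\omega_j$,
\begin{align*}
\Big|\int v(s)e^{\ii\omega s}ds\Big|&=\frac\Delta\omega\,\big|2e^{\ii\omega(p+y_1)}-1-e^{\ii\omega(2p+y_2)}\big|\\
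&\le C\big(\delta(p)+|2y_1-y_2|+y_1^2+y_2^2\big)\le Cr .
\end{align*}
Hence $|x_\bv(t)|\le Cr+Ce^{-c(t-t_{2P})}$ for $t\ge t_{2P}$. Before $t_{2P}$, the response is $O(1)$ if $\kappa=1$ and $O(p)$ if $\kappa=3$.

Take $\ell=2P+1+\lceil C\log(1/r)\rceil$. Then the entries of $W$ are $O(r)$, we may take $Q=Cp^\kappa$, and
\[
\varpi\ge cr^{3/2}/\log(1/r).
\]
In each group of rows, put in $W_1$ the columns of the slots that end before the group begins; they are samples of functions in $V$. At most $L$ nonzero entries of each column remain, so $\E\|W_2\|_F^2\le CK\varpi r^2L$.

With $L_0=1/(r\sqrt\varpi)$, the right side of (\ref{crit}) is at most $C_\sigma r\sqrt\varpi$. The left side is at least $\varpi r^{C_\sigma/\Lambda}$. Since $r/\sqrt\varpi\le Cr^{1/4}\sqrt{\log(1/r)}$, condition (\ref{crit}) holds for large $\Lambda$. So $\sigma_c=0$, and Theorem \ref{T1} is proved. \qed

\subsection{The upper bound in Theorem \ref{T3}}
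Constants are again absolute. Take $\ell=5$, and always select $\bv=(1,-1,-1,1)$. After the end of this word, its response is affine. The coefficients of this affine function, with time measured from the start of the slot, vanish when there is no jitter and are $O(\ep)$ in general.

Thus $\varpi=1/5$ and $Q=C$, and the splitting just used gives $\|W_2\|_F^2\le CK\ep^2L^3$. With $L_0=\ep^{-1/2}$, condition (\ref{crit}) follows from
\[
e^{-C(1+\sigma^{-2})}>C\ep^{1/2}(1+\sigma^{-2}).
\]
This holds when $\ep$ is small and $\sigma^2\ge C/\log(1/\ep)$, with a large enough constant. \qed

\medskip
The remaining part of Theorem \ref{T2} is proved in Section \ref{abel}.

\section{Appendix}
\subsection{Proof of Lemma \ref{one}}
We may assume $k=0$ and $\|g\|=1$. Put $D=\dim V$. The space $V$ is the solution space of a linear differential equation of order $D$ with constant coefficients. By compactness, on $[0,\ep]$ we have $\max_{j<D}|g^{(j)}|\ge c$ and $\max_{j\le D}|g^{(j)}|\le C$. So $[0,\ep]$ splits into boundedly many intervals, on each of which $|g^{(j)}|\ge c/2$ for some $j<D$.

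On an interval where $|g^{(j)}|\ge c$ with $j\ge1$, the set $\{|g|\le\lambda\}$ has length at most $C\lambda^{1/j}$; this is the classical sublevel estimate \cite{CCW}. If $j=0$, the set is empty for small $\lambda$. This proves the first claim.

It follows that $\E e^{-\beta g(t_0)^2}$ is at most $C\beta^{-1/(2D)}$, and also at most $1-c\min(\beta,1)$. The smaller of these two bounds is at most $(1+\beta)^{-a}$, for a small enough $a>0$. \qed

\subsection{Proof of Lemma \ref{four}}
We may assume $r\le1$. Put $\Phi=\xi+\sum J_l\gamma(s_l)$. Its second derivatives are bounded. Fix all but $n$ of the instants, and let $\varsigma$ be the least singular value of the real Jacobian of $\Phi$ in the remaining ones. For $0<\lambda\le1$,
\begin{equation}\label{cube}
\Prob(\varsigma\ge\lambda,\ |\Phi|\le r)\le C(r/\lambda^2)^n .
\end{equation}
Indeed, cut the domain into at most $C\lambda^{-n}$ cubes on which the Jacobian varies by at most $\lambda/2$. On a cube containing a point with $\varsigma\ge\lambda$, we have $|\Phi(s)-\Phi(s')|\ge c\lambda|s-s'|$. So the part of this cube where $|\Phi|\le r$ has volume at most $C(r/\lambda)^n$.

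Since $\gamma'=\ii\,\mathrm{diag}(\omega_j)\gamma$, bounding $\varsigma$ from below amounts to bounding real linear combinations of the vectors $\gamma(s_l)$. For real $b,b'$,
\begin{equation}\label{two}
|b\gamma(s)+b'\gamma(s')|\ge\max(|b|,|b'|)\max_j|\sin\omega_j(s-s')|=\tfrac12\max(|b|,|b'|)\,\delta(2|s-s'|).
\end{equation}
Distinct clock instants satisfy $2|s-s'|\ge1$, so (\ref{dio}) applies. Using (\ref{cube}) in the variables $s_3,s_4$ gives the first bound of the lemma, conditionally on $s_1,s_2$.

For the second bound, put
\[
D=|\cos\omega_1(s_1-s_2)-\cos\omega_2(s_1-s_2)|,\qquad \mu=e^{-CR^\kappa}.
\]
Let $(b_1,b_2,b_3)$ be a real unit vector, and put $y=|\sum_{l\le3}b_l\gamma(s_l)|$. Looking at coordinate $j=1,2$, we get
\[
\big|b_1^2+b_2^2+2b_1b_2\cos\omega_j(s_1-s_2)-b_3^2\big|\le Cy .
\]
Subtracting these two relations gives $|b_1b_2|D\le Cy$. If $D\ge\lambda$, the smaller of $|b_1|,|b_2|$ is therefore at most $C\sqrt{y/\lambda}$. Drop that term and apply (\ref{two}) to the other two. This gives $\mu\le y+C\sqrt{y/\lambda}$, and so $y\ge c\mu^2\lambda$. By (\ref{cube}) in the variables $s_1,s_2,s_3$,
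\[
\Prob(D\ge\lambda,\ |\Phi|\le r)\le Cr^3(\mu^2\lambda)^{-6}.
\]

On the other hand, $\Prob(D<\lambda)\le C\lambda^{1/4}$. This is Lemma \ref{one} in the variable $s_2$, for the space spanned by $\cos\omega_jt$ and $\sin\omega_jt$, $j=1,2$. Combined with the first bound, it gives
\[
\Prob(D<\lambda,\ |\Phi|\le r)\le C\lambda^{1/4}e^{Cp^\kappa}r^2 .
\]
Choose $\lambda=r^{1/7}$. \qed

\subsection{Proof of Theorem \ref{T2} for $\alpha\le3/2$}\label{abel}
At $\alpha=3/2$ a single short word is not hidden often enough. We use chains of $n$ words, each of which almost cancels the residual of the previous ones. Fix $\sigma$. We shall choose parameters $\Lambda$, $D$ and $n$, in this order. The constants $c,C,C_\sigma$ do not depend on them.

\paragraph{One word.} For an error sequence, let $f(t)=\int_0^t(t-s)v(s)\,ds$. Consider the word $\Delta(1,-1,-1,1)$ starting at index $k$. Its jumps at the indices $k,\dots,k+4$ are $(J_0,\dots,J_4)=\Delta(1,-2,0,2,-1)$. After its end, $f(t)=a_k(t-k)+b_k$, where
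\[
a_k=-\sum_jJ_j(t_{k+j}-k),\qquad b_k=\tfrac12\sum_jJ_j(t_{k+j}-k)^2 .
\]
Both vanish when the five jitters are equal. The Jacobian of $(a_k,b_k)$ in $(t_k,t_{k+1})$ is a nonzero multiple of $t_{k+1}-t_k$. Hence the law of $(a_k,b_k)$ dominates $c$ times Lebesgue measure on a square $[-\nu,\nu]^2$.

\paragraph{Chains of words.} Fix an integer $D_0\ge5$ with $3(\log D_0)^{-1/2}\le\nu$. Put
\[
\lambda=e^{-\Lambda n},\qquad r=\lambda D^{-2n},\qquad \ell=\lceil1/\lambda\rceil,
\]
where $D\ge2e^\Lambda$. For $\mathbf d\in\{D_0,\dots,D\}^{n-1}$, place $n$ words at the indices $k_1=0$ and $k_{i+1}=k_i+d_i$. For large $n$, this chain lies in the first quarter of the slot. Between word $i$ and the next one, $f(t)=A_i(t-k_i)+B_i$. Here $(A_1,B_1)=(a_0,b_0)$ and
\[
A_i=A_{i-1}+a_{k_i},\qquad B_i=B_{i-1}+d_{i-1}A_{i-1}+b_{k_i}.
\]
Let $\mathcal E_{\mathbf d}$ be the event that
\[
\max(d_i|A_i|,|B_i|)\le(\log d_i)^{-1/2}\ \text{ for all }i<n,\qquad |A_n|\le r,\qquad|B_n|\le\lambda .
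\]
Different words use different instants. At each step, the permitted values of $(a_{k_i},b_{k_i})$ form a rectangle inside $[-\nu,\nu]^2$. Therefore
\[
\sum_{\mathbf d}\Prob(\mathcal E_{\mathbf d})\ge c^nr\lambda\Big(\sum_{d=D_0}^D\frac1{d\log d}\Big)^{n-1}.
\]
The series $\sum1/(d\log d)$ diverges. We can thus choose $D$ so that the right side is at least $r\lambda e^{4\Lambda n}=r\lambda^{-3}$ for all $n\ge2$.

The variable $A_n$ is a linear form in the jitters, whose coefficients are minus the jumps. For $\mathbf d\ne\mathbf d'$, the two jump sequences agree at index $0$, where they equal $\Delta$, and differ by at least $\Delta$ at another index. The two forms therefore have a joint density bounded by $C$, and $\Prob(\mathcal E_{\mathbf d}\cap\mathcal E_{\mathbf d'})\le Cr^2$.

Our rule selects the chain of the first $\mathbf d$ for which $\mathcal E_{\mathbf d}$ occurs, if there is one. By Bonferroni's inequality, $\varpi\ell\ge r\lambda^{-3}-CD^{2n}r^2=r\lambda^{-3}-Cr\lambda$. For large $n$ this gives
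\begin{equation}\label{dens}
\varpi\ge r\lambda^{-2}/4 .
\end{equation}

\paragraph{The response inside the slot.} Write $\KK=\KK_0+\KK_1$. Here $\KK_0$ is integrable and supported in $[0,1]$, while $\KK_1$ is smooth on $\R$, vanishes for $t\le0$, and satisfies
\[
|\KK_1^{(j)}(t)|\le C(1+t)^{1/2-j}\qquad(t\ge0,\ j\le4).
\]
This is the only place where $\alpha\le3/2$ is used. The function $\KK_0*v$ is bounded, is nonzero at $O(n)$ samples, and vanishes after the slot.

Let $t_*$ be the end of the chain. Put $f_0=f\mathbf 1_{t\le t_*}$ and $g=\KK_1''$. Two integrations by parts give
\begin{equation}\label{resp}
(\KK_1*v)(t)=(g*f_0)(t)+A_n\KK_1(t-t_*)+f(t_*)\KK_1'(t-t_*),
\end{equation}
with $|f(t_*)|\le2\lambda$. The squares of the last two terms, summed over the slot, are at most $C(r^2\ell^2+\lambda^2\log\ell)\le C$.

Both $g$ and $g'$ have integral zero and are $O((1+t)^{-3/2})$. Their Fourier transforms are therefore $O(\min(|\omega|^{1/2},1))$. Since $\int(1-\cos\omega y)(1+y^2)^{-1}dy=\pi(1-e^{-|\omega|})$, Plancherel's theorem gives
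\[
\sum_k(g*f_0)(t_k)^2\le C\big(\|g*f_0\|_2^2+\|g'*f_0\|_2^2\big)\le C[f_0]^2,
\]
where
\[
[f]^2=\iint\frac{|f(s)-f(t)|^2}{1+|s-t|^2}\,ds\,dt .
\]
Cut $f_0$ into its $n$ pieces on the words and its $n-1$ pieces between them. A piece on a word is bounded and has bounded support, so its $[\cdot]^2$ is at most $C$. The piece in the $i$-th gap is affine, with length at most $d_i$, height at most $2w$ and slope at most $w/d_i$, where $w=(\log d_i)^{-1/2}$. Its $[\cdot]^2$ is at most $Cw^2\log d_i=C$.

The pieces have disjoint supports, so for any $s,t$ at most two of them contribute to $f_0(s)-f_0(t)$. Hence $[f_0]^2\le Cn$, and we may take $Q=Cn$. The left side of (\ref{crit}) is then at least $\varpi e^{-C_\sigma n}$. We choose $\Lambda=C_\sigma+1$.

\paragraph{The tail.} After the slot, $y=t-t_*$ is at least $\ell/2$. Put $\mu=nD\lambda$. Since $\|f_0\|_1\le CnD$ and $1/y\le2\lambda$, formula (\ref{resp}) gives
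\[
|x_\bv^{(j)}(t)|\le C(ry^{1/2}+\mu y^{-1/2})\,y^{-j},\qquad j=0,2 .
\]
Take $L_0=\lambda/r=D^{2n}\ge\ell$ and $L\ge L_0$. On each group of rows that begins at $y\ge L$, put in $W_1$ the affine Taylor approximation of the column. Then $W_1$ has rank at most $2$ on each group. The squared norm of the corresponding column of $W_2$ is at most
\[
C\sum_{y=1}^{3L}\Big(r^2y+\frac{\mu^2}y\Big)+CL^4\sum_{y\ge L}\Big(\frac{r^2}{y^3}+\frac{\mu^2}{y^5}\Big)\le C(r^2L^2+\mu^2\log L).
\]
So $W$ is $(\Gamma,L_0)$-compressible, with $b=M=2$ and
\[
\Gamma=C\varpi(\lambda^2+\mu^2\log L_0)\le C\varpi\lambda^2n^3D^2\log D .
\]
By (\ref{dens}), $L_0^{-1}\le4\varpi\lambda$. For large $n$, the right side of (\ref{crit}) is therefore at most $C\varpi\lambda$. The left side is at least $e^n\varpi\lambda$. Thus (\ref{crit}) holds for large $n$. As $\sigma$ was arbitrary, $\sigma_c=0$. \qed

\end{document}
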